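# Deep neural networks with Lipschitz activation functions: the optimal size of the dimension reduction layer

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Normal random projection; Deep neural network; One-way communication

**Abstract.** We determine how far the input of a neural network can be compressed by a layer that does not know the network. Consider networks with $L$ hidden layers of width $M$, weight matrices of spectral norm at most one, and an activation function with a corner, such as ReLU or the saturated linear sigmoid. For fixed $L$, small accuracy $\varepsilon$ and large $M$, the optimal size of the layer is of order $M/(\varepsilon^2\log^{(L)}M)$, where $\log^{(L)}$ is the $L$-fold iterated logarithm. Normal random projection attains this size. The lower bound holds for every linear layer and, counted in bits, for every nonlinear one. For smooth activation functions, size $O(L^2/\varepsilon^2)$ suffices at all widths, and this is optimal up to a logarithmic factor.

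## 1. Introduction

A dimension reduction layer is a random map, chosen without regard to the network, which compresses the input before the network sees it. Building on the Johnson–Lindenstrauss lemma [2] and on robust concept learning [3], Skubalska-Rafajłowicz [1] used a normal random projection for this purpose. She gave a sufficient dimension for networks with one hidden layer and a Lipschitz sigmoidal activation function. This leaves two questions. What is the smallest size of such a layer, and could another layer, possibly nonlinear, do better than the normal projection?

We answer both for every fixed depth. If the activation function has a corner, the optimal size is

$$k\asymp \frac{M}{\varepsilon^2\log^{(L)}M},$$

and the normal projection is optimal up to a factor depending only on the depth and the activation function. Thus $o(M)$ measurements always suffice, but each further hidden layer replaces the saving by its logarithm. If the activation function has a Lipschitz derivative, the width disappears from the answer.

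Earlier guarantees are of two types. Some assume that the inputs are sparse or lie on a set of low complexity [4–6]. Others pay for the Frobenius norm or a sum of neuron norms [1,7], which here gives a size at least linear in $M$. The best lower bound we know to follow from earlier work is of order $\sqrt M$, through the hidden matching problem [9]. A contrast between smooth and nonsmooth activation functions under spectral norm bounds was found for sample complexity in [8].

Our proofs use several known ideas. A single logarithmic saving, together with the method of matching moments, is familiar from the estimation of nonsmooth functionals [11–13]. The analysis of messages by hypercontractivity and the spherical Radon transform follows [9,10]. Lou, Bresler and Pananjady [14] use signed kernels to turn a normal observation of $z$ into an approximately normal observation of $f(z)$, for smooth $f$. The new ingredients are two estimates that can be iterated through the layers. Lemma 1 is an exact transformation of this kind for every Lipschitz $f$, with the error moved into the mean. Lemma 3 shows that one layer can shrink the fraction of information retained by any encoder from $\rho$ to $e^{-c/\rho}$.

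Section 2 contains the theorems and their proofs. Section 3 collects standard facts. The lemmas are stated in Section 4 and proved in the Appendix.

## 2. The size of the dimension reduction layer

Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz, applied to vectors coordinatewise. For $x\in\mathbb R^d$ put

$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}f(z_l(x))+b_{l+1},\qquad y(x)=z_{L+1}(x)\in\mathbb R. \tag{1}$$

Let $\mathcal N_f(L,M)$ be the class of these networks with at most $M$ neurons in each hidden layer, spectral norms $\|W_l\|\le1$, and arbitrary thresholds $b_l$. Inputs lie in the unit ball.

A *reduction layer of size $k$* is a random map $\Pi$, independent of the network, which is either a linear map into $\mathbb R^k$ or an arbitrary measurable map into $\{0,1\}^k$. It is *$\varepsilon$-accurate* for a class if each network $y$ in the class has a decoder with the following property. For every $x$ in the unit ball, given $\Pi(x)$ and the random seed of $\Pi$, it returns $y(x)$ within $\varepsilon$ with probability at least $2/3$. Decoders may be randomized and are otherwise unrestricted.

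Let $S\in\mathbb R^{k\times d}$ have independent $N(0,1)$ entries. The *code* of $Sx$ consists of $\operatorname{sign}(Sx)$ and the number $\hat r$ obtained by rounding $\min(1,\|Sx\|/\sqrt k)$ down to a multiple of $1/k$. It occupies at most $2k$ bits. Our decoders use only this code, so the upper bounds apply to both kinds of layer.

Throughout, $\ell_0=M$ and $\ell_j=\log\ell_{j-1}=\log^{(j)}M$. The letters $c,C$ denote positive absolute constants, and $g,g_l$ denote independent standard normal variables or vectors.

**Theorem 1.** *Let $f$ be 1-Lipschitz, $\varepsilon\in(0,1)$, $\log^{(L)}M\ge C$ and*

$$k\ge \frac{CL^2M}{\varepsilon^2\log^{(L)}M}. \tag{2}$$

*For every $y\in\mathcal N_f(L,M)$ there is a network $y_S$ with randomized neurons, which reads the code of $Sx$, such that for any $n$ points of the unit ball*

$$\Pr\Big\{\max_{i\le n}|y_S(x_{(i)})-y(x_{(i)})|>\varepsilon\Big\}\le n\exp(-M^{1/25}).$$

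As in [1], the first layer of $y_S$ uses the projected weights $W_1S^{\mathrm T}$, and the other weights are unchanged.

**Proof.** Take $C_0,C_1$ from Lemma 1 and set

$$\sigma_1^2=\frac{\ell_L}{40C_0}\ge1,\qquad \sigma_{l+1}=\exp(C_0\sigma_l^2),\qquad h=\frac{\varepsilon}{3L\sqrt{2C_1M}} .$$

If $\sigma_l^2\le \ell_{L+1-l}/(40C_0)$, then $\sigma_{l+1}\le\ell_{L-l}^{1/40}$. Since $\ell_{L-l}\ge C$, this gives $\sigma_{l+1}^2\le\ell_{L-l}/(40C_0)$. By induction, $\sigma_l\le M^{1/40}$ for all $l\le L+1$. By (2), $t=h^2\sigma_1^2\ge4/k$.

Apply Lemma 1 to $f(h\,\cdot)/h$ and rescale. We obtain Markov kernels $K_l$ which, for every $z$, turn an $N(z,h^2\sigma_l^2)$ variable into one distributed as $f(z+h\eta)+h\eta'+h\sigma_{l+1}g$. Define a randomized map $\Psi:\hat x_0\mapsto\hat z_{L+1}$ by

$$\hat z_l=W_l\hat x_{l-1}+b_l+h\sigma_l(I-W_lW_l^{\mathrm T})^{1/2}g_l,\qquad \hat x_l=K_l(\hat z_l),$$

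where $K_l$ acts independently on the coordinates. Put $y_S(x)=\Psi(\tilde x)$, with $\tilde x$ given by (7) below.

In view of (8), it is enough to study the input $\hat x_0\sim N(x',tI)$. Define

$$\zeta_1=z_1(x'),\qquad \zeta_{l+1}=W_{l+1}\big(f(\zeta_l+h\eta_l)+h\eta_l'\big)+b_{l+1},$$

where the coordinates of $\eta_l,\eta_l'$ are independent copies of the variables of Lemma 1 for $\sigma=\sigma_l$.

We claim that $\hat z_l$ has the law of $\zeta_l+h\sigma_lg$, with $g$ independent of $\zeta_l$. This is clear for $l=1$. If it holds for $l$, then conditionally on $\zeta_l$ the kernel receives independent normal coordinates. Hence $\hat x_l$ has the law of $f(\zeta_l+h\eta_l)+h\eta'_l+h\sigma_{l+1}g$. The noise added in the next layer completes the covariance $h^2\sigma_{l+1}^2W_{l+1}W_{l+1}^{\mathrm T}$ to $h^2\sigma_{l+1}^2I$. This proves the claim.

Let $E_l$ be the vector with coordinates $|\eta_{l,i}|+|\eta'_{l,i}|$. The Lipschitz bounds give

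$$|\zeta_{L+1}-y(x')|\le h\sum_{l=1}^L\|E_l\| .$$

By Lemma 1, a given coordinate of $E_l$ exceeds $M^{1/8}$ with probability at most $C\exp(-cM^{1/20})$. Hoeffding's inequality for the truncated squares yields

$$\Pr\{\|E_l\|^2>2C_1M\}\le CM\exp(-cM^{1/20})+\exp(-2\sqrt M).$$

Outside these $L\le M$ events we have $|\zeta_{L+1}-y(x')|\le\varepsilon/3$. Also,

$$\Pr\{h\sigma_{L+1}|g|>\varepsilon/3\}\le2\exp(-cM^{19/20}).$$

Finally, $k\varepsilon^2\ge M/\log M$. Thus (8) bounds the probability of error at one point by $\exp(-M^{1/25})$, because $M$ exceeds a large constant. A union bound ends the proof. •

We say that $f$ has a *corner* at $t_0$ if

$$f(t_0+t)-f(t_0)=\alpha't+\alpha|t|+o(|t|)\quad(t\to0),\qquad\alpha\ne0. \tag{3}$$

**Theorem 2.** *Let $f$ be 1-Lipschitz with a corner, and put $\varrho=|\alpha|/2000$. Fix $L\ge1$ and $0<\varepsilon\le\varrho^L/4$. For all sufficiently large $M$ and all $d\ge M$, every reduction layer that is $\varepsilon$-accurate for $\mathcal N_f(L,M)$ has size*

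$$k\ge10^{-6}\varrho^{2L}\frac{M}{\varepsilon^2\log^{(L)}M}. \tag{4}$$

**Proof.** We hide a random sign in the input so that the reduction layer loses it, while a network recovers it. All limits are taken as $M\to\infty$.

*Step 1: the input.* Fix $a\in(0,1/2]$ and put $q_j=\lceil4\ell_j\rceil$ for $1\le j\le L$. Set

$$a_L=a,\qquad m_L=\lfloor M/4\rfloor,\qquad k_L=\Big\lfloor\frac{m_L}{400a^2q_L}\Big\rfloor,$$

$$a_j=\tfrac12,\qquad m_j=\lceil M/\ell_j\rceil,\qquad k_j=\lceil M/\ell_j^3\rceil\qquad(1\le j<L).$$

For large $M$, each quadruple $(a_j,q_j,m_j,k_j)$ satisfies the assumptions of Lemma 3.

Let $X_0=\theta$ be a uniform sign. Given the unit vector $X_{j-1}$, take a fresh standard normal matrix $G_j$ with $m_j$ rows and put $u_j=\operatorname{sign}(G_jX_{j-1})$. This vector is uniform on $\{\pm1\}^{m_j}$. Apply construction (11) of Section 4 to $u_j$, with parameters $a_j,q_j,m_j$. It produces a vector $\xi_j$, an orthogonal matrix $O_j$ and a unit vector $X_j\in\mathbb R^{2m_j}$.

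Finally, put $D=2m_L$, take a Haar distributed orthogonal matrix $O$ of order $2D$, and let

$$x=\tfrac12\,O\big(X_L,\;g/\sqrt D\big)\in\mathbb R^{2D}\subset\mathbb R^d .$$

Then $\Pr\{\|x\|\le1\}\to1$.

*Step 2: the layer loses $\theta$.* Suppose that

$$k\le10^{-5}M/(a^2\ell_L). \tag{5}$$

We show that no rule which sees the seed, $\Pi(x)$ and all the matrices $O,O_j,G_j$ can guess $\theta$ with probability above $0.6+o(1)$. We use the bounded channels defined in Section 3.

Consider the channel from $X_L$ to $(\text{seed},O,\Pi(x))$. If $\Pi$ takes values in $\{0,1\}^k$, this channel is $k_L$-bounded.

If $\Pi$ is linear, we may assume that its restriction to $\mathbb R^{2D}$ has at most $k$ rows and that they are orthonormal. Write $\Pi O=(A_1,A_2)$, with blocks of $D$ columns. This matrix has the law of $(HH^{\mathrm T})^{-1/2}H$ for a standard normal matrix $H$. Since $k=o(D)$, the singular value bounds of Section 3 give $A_2A_2^{\mathrm T}\succeq I/4$ with probability tending to one. Erase $\Pi(x)$ when this fails.

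Otherwise $2\Pi(x)=A_1X_L+A_2g/\sqrt D$. Given $X_L$ and the matrices, its relative entropy with respect to $A_2g/\sqrt D$ is at most $2D\|A_1X_L\|^2$, which has mean at most $k$. So the mutual information across the channel is at most $k$. By (5) and (9), a further erasure of probability at most $0.1$ makes the channel $k_L$-bounded.

In both cases call the resulting output $Y_L$. We now descend through the levels. Suppose that $Y_j$ is the output of a $k_j$-bounded channel with input $X_j$. Then $(Y_j,O_j)$ is the output of a channel with input $u_j$, and Lemma 3 gives

$$I(u_j;Y_j,O_j)\le7m_je^{-q_j}\le7M\ell_{j-1}^{-4}.$$

If $j\ge2$, then by (9) an erasure of probability $o(1)$ makes this channel $k_{j-1}$-bounded. Append $G_j$ to its output and call the result $Y_{j-1}$. Since $G_j$ is independent of $X_{j-1}$, the channel from $X_{j-1}$ to $Y_{j-1}$ is again $k_{j-1}$-bounded.

For $j=1$, the independence of $\theta$ and $G_1$ and the data processing inequality give

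$$I(\theta;Y_1,O_1,G_1)\le I(\theta,G_1;Y_1,O_1)\le I(u_1;Y_1,O_1)\le7M^{-3}.$$

Hence $\theta$ can be guessed from $(Y_1,O_1,G_1)$ with probability at most $1/2+o(1)$. This triple contains everything the rule sees unless an erasure occurred, and erasures have total probability at most $0.1+o(1)$. The claim follows.

*Step 3: a network recovers $\theta$.* Let $\bar O_j$ and $\bar O$ consist of the first halves of the columns of $O_j$ and $O$. Define

$$\Phi_j(w)=\frac{\operatorname{sign}\alpha}{2\sqrt{m_j}}\,G_j^{\mathrm T}\big[f(t_0\mathbf 1+\bar O_j^{\mathrm T}w)-f(t_0)\mathbf 1\big],\qquad y(x)=\Phi_1\circ\dots\circ\Phi_L(\bar O^{\mathrm T}x).$$

The matrix $G_j$ has $o(m_j)$ columns. So, with probability tending to one, $\|G_j\|\le2\sqrt{m_j}$ for all $j$. On this event every $\Phi_j$ is 1-Lipschitz and $y\in\mathcal N_f(L,M)$.

With probability tending to one we also have $\bar O_j^{\mathrm T}X_j=a_j\xi_j/\sqrt{m_j}$. This vector has norm at most one, and its coordinates tend to zero uniformly. By (3), for any deterministic $\lambda=\lambda(M)\in[0,1]$,

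$$\Phi_j(\lambda X_j)=\frac{\lambda a_j\operatorname{sign}\alpha}{2m_j}\sum_{i=1}^{m_j}G_{j,i}\big(\alpha'\xi_{j,i}+\alpha|\xi_{j,i}|\big)+o_P(1).$$

Here $G_{j,i}$ is the $i$th row of $G_j$, and $o_P(1)$ tends to zero in norm in probability.

Given $X_{j-1}$, the summands are independent and identically distributed, with expected squared norm $o(m_j)$. By Lemma 2, their mean is

$$\alpha\Delta_{q_j}E[G_{j,i}u_{j,i}\mid X_{j-1}]=\alpha\Delta_{q_j}\sqrt{2/\pi}\,X_{j-1}.$$

Therefore

$$\Phi_j(\lambda X_j)=\lambda\frac{a_j|\alpha|\Delta_{q_j}}{\sqrt{2\pi}}X_{j-1}+o_P(1).$$

Starting from $\bar O^{\mathrm T}x=X_L/2$ and using $\Delta_q\ge1/340$, we obtain $\theta y(x)\ge a\varrho^L-o_P(1)$.

Choose $a=2\varepsilon\varrho^{-L}$. Then $\theta y(x)>\varepsilon$ with probability tending to one. The network is determined by the matrices. Given them, the Bayes rule for $\theta$ is at least as good as the sign of the decoder, so it succeeds with probability at least $2/3-o(1)$. By Step 2, (5) must fail, which implies (4). •

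We now turn to smooth activation functions, such as $\tanh$ or the logistic function.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) Suppose that $|f'|\le1$, that $f'$ is $\beta$-Lipschitz, and that*

$$k\ge C\,\frac{\beta^2L^2+\log(2n/\delta)}{\varepsilon^2}. \tag{6}$$

*For every $M$ and every $y\in\mathcal N_f(L,M)$, one can shift the thresholds of $y$ to obtain a network $\bar y$ with the following property. Let $y_S(x)=\bar y(\tilde x)$, with $\tilde x$ given by (7) for $t=4/k$. Then, with probability at least $1-\delta$, $y_S$ is within $\varepsilon$ of $y$ at any $n$ given points of the unit ball.*

*(b) Let $f(t)=t/(1+|t|)$, for which $\beta=2$. If $L\ge C$, $\varepsilon\log(L/\varepsilon)\le c$ and $d,M\ge(L/\varepsilon)^2$, then every reduction layer that is $\varepsilon$-accurate for $\mathcal N_f(L,M)$ has size $k\ge cL^2/(\varepsilon^2\log(L/\varepsilon))$.*

**Proof.** (a) Write $\bar z_l$ for the layers of $\bar y$, and put $Z_l(x)=\bar z_l(x+\sqrt t\,g)$ and $\mu_l(x)=EZ_l(x)$. Choose the thresholds successively so that $\mu_l(0)=z_l(0)$ for all $l$. Then

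$$\mu_{l+1}(x)-z_{l+1}(x)=W_{l+1}\big[J+f(\mu_l(x))-f(z_l(x))\big],$$

where

$$J=E\big[f(Z_l(x))-f(Z_l(0))\big]-\big[f(\mu_l(x))-f(\mu_l(0))\big].$$

Let $B=Z_l(x)-Z_l(0)$ and $V_s=Z_l(0)+sB$. Coordinatewise,

$$J_i=\int_0^1E\big[\big(f'(V_{s,i})-f'(EV_{s,i})\big)B_i\big]\,ds .$$

Each $V_{s,i}$ is a $\sqrt t$-Lipschitz function of $g$, so its variance is at most $t$. The Cauchy–Schwarz inequality gives $J_i^2\le\beta^2t\,EB_i^2$. Since $\|B\|\le\|x\|$, summation yields $\|J\|\le\beta\sqrt t\|x\|$.

As $\mu_1=z_1$, induction gives $|\mu_{L+1}(x)-y(x)|\le L\beta\sqrt t\|x\|$. By (6), this is at most $\varepsilon/3$ when $\|x\|\le2$. Moreover, $Z_{L+1}(x)$ deviates from its mean by more than $\varepsilon/3$ with probability at most $2e^{-\varepsilon^2/(18t)}$. Now apply (8) and a union bound.

(b) Decrease $M$ to $\lceil c_1(L/\varepsilon)^2\rceil$, where $c_1$ is a small constant. Use Steps 1 and 2 of the preceding proof with a single level and $a=1/2$, and drop the index of that level. They show that if $k\le10^{-5}M/\log M$, then $\theta$ cannot be guessed with probability above $0.61$.

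Take $W_1=\bar O_1^{\mathrm T}\bar O^{\mathrm T}$ and $b_1=w_0\mathbf 1/(4\sqrt m)$, where $w_0=1/340$. Let $W_2=\dots=W_L=I$ and $W_{L+1}=-\operatorname{sign}(G_1)^{\mathrm T}/\sqrt m$, with all other thresholds zero. The $L$-fold iterate of $f$ is $t/(1+L|t|)$. Hence, with probability tending to one,

$$\theta y(x)=-\frac1{4m}\sum_{i=1}^m u_i\psi(\xi_i+w_0),\qquad \psi(t)=\frac t{1+s|t|},\quad s=\frac L{4\sqrt m}.$$

We have $|\psi(t)-t+st|t||\le s^2|t|^3$. The even part of $(t+w_0)|t+w_0|$ is $\int_{-w_0}^{w_0}|t+w|\,dw$, which differs from $2w_0|t|$ by at most $w_0^2$. By Lemma 2, the displayed average has mean at least $sw_0^2/4-Cs^2q$ and standard deviation at most $s/L$.

Choose $c_1$ so that $sw_0^2\ge16\varepsilon$. Then $s\asymp\varepsilon$, and the assumptions make $sq$ and $1/L$ as small as we please. By Chebyshev's inequality, $\theta y(x)>\varepsilon$ and $\|x\|\le1$ with probability at least $0.98$. A decoder would therefore guess $\theta$ with probability at least $0.65$. Hence $k>10^{-5}M/\log M$. •

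The proofs of the upper bounds allow a different activation function in each layer. By rescaling, Theorem 1 therefore covers arbitrary norms, with $\varepsilon$ replaced by $\varepsilon/R$, where $R=\operatorname{Lip}(f)^L\max\|x\|\prod_l\|W_l\|$.

Theorem 2 may seem to conflict with the dependence on $\log M$ in [1, Theorem 1]. The union bound there passes from a sum of $M$ errors to single errors without dividing $\varepsilon$. The argument is valid once $\max_i|v_i|\|w_i\|$ is replaced by $\sum_i|v_i|\|w_i\|$, which can equal $\sqrt M$ in our class.

## 3. Normal projections, channels and spherical harmonics: a short review

**Normal vectors and matrices.** A $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$. It deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\lambda^2)}$ [19]. The singular values of an $N\times n$ standard normal matrix, $N\ge n$, lie within $\sqrt n+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [18].

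**A projection as a noisy copy of the input.** For $t\ge4/k$ put

$$\tilde x=\sqrt{\frac\pi2}\,\frac{\hat r}k\,S^{\mathrm T}\operatorname{sign}(Sx)+\Big(t-\frac{\pi\hat r^2}{2k}\Big)^{1/2}g . \tag{7}$$

The first term is the usual linear estimator from one-bit measurements [17]. If $x=0$, then $\tilde x\sim N(0,tI)$. Otherwise let $e=x/\|x\|$. The matrix $S(I-ee^{\mathrm T})$ is independent of $Sx$. So, given $Sx$,

$$\tilde x\sim N\Big(x',\;tI-\frac{\pi\hat r^2}{2k}ee^{\mathrm T}\Big),\qquad x'=\hat r\sqrt{\frac\pi2}\,\frac{\|Se\|_1}k\,e .$$

The variance in the direction $e$ is at least $t/2$. Hence this density is at most $\sqrt2$ times that of $N(x',tI)$. Concentration of $\|Se\|$ and $\|Se\|_1$ gives $\Pr\{\|x'-x\|>\varepsilon/3\}\le Ce^{-ck\varepsilon^2}$ for $\|x\|\le1$ and $\varepsilon\in(0,1)$. Thus, for every 1-Lipschitz $y$ and every independently randomized map $\Psi$,

$$\Pr\{|\Psi(\tilde x)-y(x)|>\varepsilon\}\le Ce^{-ck\varepsilon^2}+\sqrt2\sup_{\|x'\|\le2}\Pr\Big\{|\Psi(x'+\sqrt t\,g)-y(x')|>\frac{2\varepsilon}3\Big\}. \tag{8}$$

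**Bounded channels.** A channel, that is, a Markov kernel $z\mapsto P_z$, is *$k$-bounded* if there is a probability measure $Q$ with $P_z\le e^kQ$ for all $z$.

Consider any channel with random input $Z$, output $Y$ and finite mutual information $I(Z;Y)$, measured in nats. Let $Q$ be the law of $Y$ and $F=(dP_Z/dQ)(Y)$. Since $-v\log v\le1$, we have $E(\log F)_+\le I(Z;Y)+1$. For $k>1$, replace the output by an erasure symbol $*$ whenever $F>e^{k-1}$. The new channel is $k$-bounded with respect to $(Q+\delta_*)/2$, and Markov's inequality gives

$$\Pr\{\text{erasure}\}\le\frac{I(Z;Y)+1}{k-1}. \tag{9}$$

We also recall that the information about a uniform bit is at most the total variation distance between the two output laws.

**Spherical harmonics.** Give the unit sphere of $\mathbb R^{m+1}$ the uniform probability measure. Let $R_sF(e)$ be the mean of $F(se+\sqrt{1-s^2}\,\omega)$ over unit vectors $\omega\perp e$. By the Funk–Hecke and Laplace formulas [20], $R_s$ multiplies harmonics of degree $j$ by

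$$P_j(s)=E\big(s+\mathrm i\sqrt{1-s^2}\,\omega_1\big)^j .$$

This is a polynomial of degree $j$, and $\omega_1$ is a coordinate of a uniform unit vector in $\mathbb R^m$.

A harmonic $H$ of degree $j$ satisfies $\|H\|_p\le(p-1)^{j/2}\|H\|_2$ for $p\ge2$ [21]. This follows from Gaussian hypercontractivity in polar coordinates. In particular, $\|\omega_1\|_p\le\sqrt{p/m}$ for $p\ge1$. Since $|s+\mathrm i\sqrt{1-s^2}\,\omega_1|\le\min(1,|s|+|\omega_1|)$, we obtain

$$|P_j(s)|\le\big(|s|+\sqrt{p/m}\big)^p,\qquad1\le p\le j. \tag{10}$$

## 4. Passing through one nonlinear layer

The first lemma turns a normal observation of a neuron's input into a normal observation of a perturbed output. The observation noise grows exponentially, while the perturbation stays bounded in mean square.

**Lemma 1.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $\sigma\ge1$ and $\Sigma=\exp(C_0\sigma^2)$. There are independent random variables $\eta,\eta'$ with*

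$$E(|\eta|+|\eta'|)^2\le C_1,\qquad\Pr\{|\eta|+|\eta'|>s\}\le C\exp\big(-c\sqrt{s/\Sigma}\big),$$

*such that for every 1-Lipschitz $f$ some Markov kernel maps $N(z,\sigma^2)$ exactly to the law of $f(z+\eta)+\eta'+\Sigma g$, for all $z\in\mathbb R$ simultaneously.*

For the converse we need two laws that a corner distinguishes and polynomials of low degree do not.

**Lemma 2.** *For every integer $q\ge2$ there are symmetric probability measures $\nu_+,\nu_-$ on $[-q/3,q/3]$, with equal moments up to order $q$ and second moment at most $2/3$, such that $\tau=(\nu_+-\nu_-)/2$ satisfies*

$$\Delta_q:=\int|t|\,d\tau(t)\in[1/340,\,1].$$

We use them to hide a vector $u\in\{\pm1\}^m$ in a point of the sphere. Draw independent $\xi_i\sim\nu_{u_i}$. Put $\chi=a\xi/\sqrt m$ if this vector has norm at most one, and $\chi=0$ otherwise. Independently, take a uniform unit vector $\omega\in\mathbb R^m$ and a Haar distributed orthogonal matrix $O$ of order $2m$. Set

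$$X=O\big(\chi,\;\sqrt{1-\|\chi\|^2}\,\omega\big). \tag{11}$$

Hoeffding's inequality gives $\Pr\{\|\xi\|^2>m\}\le\exp(-18m/q^4)$, so the exceptional case is rare.

**Lemma 3.** *Let $0<a\le1/2$, and let the integers $q\ge2$, $m$, $k$ satisfy*

$$m\ge q^5,\qquad q\le k\le\frac m{400\max(1,a^2q)} .$$

*Let $u$ be uniform, and let $Y$ be the output of a $k$-bounded channel applied to $X$. Then*

$$I(u;Y,O)\le7me^{-q}.$$

## 5. Conclusions

For networks of fixed depth whose activation function has a corner, the normal random projection is an optimal reduction layer up to a constant factor, even among nonlinear encoders. The saving over size $M/\varepsilon^2$ is only an iterated logarithm, so the practical content of this result is the lower bound. With a smooth activation function, the same projection works in a dimension that is quadratic in the depth and independent of the width.

Two questions remain open. The factors $L^2$ in (2) and $\varrho^{2L}$ in (4) do not match when the depth grows. For activation functions with a corner, we have also not determined the optimal size when the width is much larger than the input dimension.

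## Appendix. Proofs of the lemmas

**Proof of Lemma 1.** We build a signed deconvolution kernel, as in [15], and choose the output noise with tails heavy enough to make the kernel nonnegative.

*The variable $\eta$.* Following Ingham [16], let

$$\kappa(w)=c_\kappa\prod_{j\ge1}\Big(\frac{\sin(w/4j^2)}{w/4j^2}\Big)^2,$$

normalized to be a probability density on $\mathbb R$. Let $\eta$ have this density. The function $\kappa$ is entire. We use the bounds

$$|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|\operatorname{Re}w|),\qquad \sum_j1/(2j^2)<1 .$$

At $w=u+\mathrm iv$, each factor with $j\le\sqrt{|u|/8}$ gains at least a factor $1/4$. Hence

$$|\kappa(u+\mathrm iv)|\le C\exp\big(|v|-\sqrt{|u|}/3\big).$$

Define the real function $\tilde\kappa(u)=E\kappa(u+\mathrm i\sigma g)$. The mean value property of entire functions gives $E\tilde\kappa(u+\sigma g)=\kappa(u)$. Consequently

$$\int\tilde\kappa=1,\qquad|\tilde\kappa(u)|\le C\exp\big(\sigma^2/2-\sqrt{|u|}/3\big). \tag{12}$$

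*The variable $\eta'$.* Let $w(v)=\frac14e^{-\sqrt{|v|}}$ and $\lambda=\Sigma^{-2}$. Let $\eta'$ be zero with probability $1-\lambda$, and otherwise $\Sigma$ times a variable with density $w$. Then $E\eta'^2$ is an absolute constant, and the stated moment and tail bounds follow.

Let $\phi$ be the standard normal density. The density of $\eta'+\Sigma g$ is $p(v)=p_1(v/\Sigma)/\Sigma$, where $p_1=(1-\lambda)\phi+\lambda\,\phi*w$. We claim that

$$|\log p_1(v+s)-\log p_1(v)|\le A\sqrt{|s|},\qquad A=C\log(1/\lambda). \tag{13}$$

Indeed, $|\log w(v+s)-\log w(v)|\le\sqrt{|s|}$. Therefore $cw\le\phi*w\le Cw$ and $|(\phi*w)'|\le Cw$. Since $\phi\le Cw$, we get $c\lambda w\le p_1\le Cw$, which proves (13) for $|s|\ge1$.

For $|v|\le\log(1/\lambda)$ we have $|\phi'(v)|\le\log(1/\lambda)\phi(v)$. For larger $|v|$ we have $|\phi'(v)|\le Ce^{-|v|}w(v)\le C\lambda w(v)$. Thus $|p_1'|\le Ap_1$, which proves (13) for $|s|\le1$.

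*The kernel.* Define

$$K(v\mid t)=\int\tilde\kappa(u)\,p\big(v-f(t+u)\big)\,du .$$

Its integral in $v$ equals one. Put $\rho=A/\sqrt\Sigma\le CC_0\sigma^2e^{-C_0\sigma^2/2}$. If $C_0$ is large enough, then $\rho\le1/6$ for all $\sigma\ge1$. Using (12), (13) and the Lipschitz property of $f$, and increasing $C_0$ if necessary, we obtain

$$\Big|\frac{K(v\mid t)}{p(v-f(t))}-1\Big|\le\int|\tilde\kappa(u)|\big(e^{\rho\sqrt{|u|}}-1\big)\,du\le C\rho\,e^{\sigma^2/2}\le1 .$$

So $K$ is nonnegative and is a Markov kernel. By Fubini's theorem,

$$E\,K(v\mid z+\sigma g)=\int\kappa(u)\,p\big(v-f(z+u)\big)\,du,$$

which is the density of $f(z+\eta)+\eta'+\Sigma g$. •

**Proof of Lemma 2.** We integrate over the circle with respect to $d\vartheta/2\pi$. The Fejér kernel

$$F(\vartheta)=\frac{\sin^2(q\vartheta/2)}{q\sin^2(\vartheta/2)}=\sum_{|r|<q}\Big(1-\frac{|r|}q\Big)e^{\mathrm ir\vartheta}$$

satisfies $\int F=1$ and $Z:=\int F^2=(2q^2+1)/(3q)\in[2q/3,q]$. The density $J=F^2/Z$ is a trigonometric polynomial of degree $2q-2$. Its Fourier coefficients $\hat J$ are nonnegative, and $J(0)\ge q$.

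Let $\nu_\pm$ be the law of $(q/3)\sin\vartheta$ under the density $J(\vartheta)(1\mp\cos4q\vartheta)$. For $0\le j\le q$, the polynomial $J\sin^j\vartheta$ has degree below $4q$. So $\nu_\pm$ are symmetric probability measures with equal moments up to order $q$. Since $F\sin^2\vartheta\le4/q$, their second moment is at most $4q/(9Z)\le2/3$. In particular, $\Delta_q\le1$.

The expansion

$$|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{r\ge1}\frac{\cos2r\vartheta}{4r^2-1}$$

now gives

$$\Delta_q=\frac{2q}{3\pi}\sum_{r\ge1}\frac{\hat J(2r-4q)}{4r^2-1}\ge\frac{2q}{3\pi}\cdot\frac1{36q^2}\cdot\frac{J(0)+J(\pi)}2\ge\frac1{108\pi}>\frac1{340}.\quad\bullet$$

**Proof of Lemma 3.** A subscript $-i$ denotes omission of the $i$th coordinate. Since $u_i$ is independent of $(O,u_{-i},\xi_{-i})$, the chain rule gives

$$I(u;Y,O)\le\sum_{i=1}^mI(u_i;Y\mid O,u_{-i},\xi_{-i})\le\sum_{i=1}^mE\,T_i .$$

Here $T_i$ is the total variation distance between the laws of $Y$ for $u_i=1$ and $u_i=-1$, given $O$ and $\xi_{-i}$. The event $\|\xi_{-i}\|^2>m$ has probability at most $e^{-q}$. So it suffices to prove $ET_i\le6e^{-q}$ for fixed $\xi_{-i}$ with $\|\xi_{-i}\|^2\le m$. For such $\xi_{-i}$ we have $\chi=a\xi/\sqrt m$, whatever the value of $\xi_i$.

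Fix also the first $m$ columns of $O$, except the $i$th. Their orthogonal complement $\mathcal E$ has dimension $m+1$, and the $i$th column $e$ is uniform on its unit sphere. Given $O$ and $\xi_i=t$,

$$X=z+r\big(s(t)\,e+\sqrt{1-s(t)^2}\,\omega'\big),$$

where $z$ is a fixed vector, $\omega'$ is a uniform unit vector of $\mathcal E$ orthogonal to $e$, and

$$r^2=1-\frac{a^2\|\xi_{-i}\|^2}m\ge\frac34,\qquad s(t)=\frac{at}{r\sqrt m},\qquad|s(t)|\le s_0:=\frac{aq}{2\sqrt m}.$$

Let $Q$ be the reference measure of the channel. For an output value $v$ and a unit vector $w\in\mathcal E$, let $F^v(w)\in[0,e^k]$ be the density at $v$, with respect to $Q$, of the output law for the input $z+rw$. Then

$$\int\|F^v\|_1\,dQ(v)=1,\qquad T_i=\int\Big|\int R_{s(t)}F^v(e)\,d\tau(t)\Big|\,dQ(v). \tag{14}$$

Fix $v$, write $F=F^v$, and expand $F=\sum_jF_j$ in spherical harmonics. The inner integral in (14) equals $\sum_j\mu_jF_j(e)$, where $\mu_j=\int P_j(s(t))\,d\tau(t)$. The matching moments give $\mu_j=0$ for $j\le q$. Since $|\tau|$ has mass at most one, (10) gives

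$$|\mu_j|\le\big(s_0+\sqrt{j/m}\big)^j\quad(1\le j\le k),\qquad|\mu_j|\le\big(s_0+\sqrt{k/m}\big)^k\quad(j>k).$$

For $1\le j\le k$ take the conjugate exponents $p=1+k/j$ and $p'=1+j/k$. Then

$$\|F_j\|_2^2=\langle F,F_j\rangle\le\|F\|_{p'}(k/j)^{j/2}\|F_j\|_2,\qquad\|F\|_{p'}^{p'}\le e^j\|F\|_1 .$$

Therefore

$$\|F_j\|_2\le\big(e\sqrt{k/j}\big)^j(1+\|F\|_1).$$

Similarly, $\|F\|_2\le e^k(1+\|F\|_1)$. For $q\le j\le k$, the assumption on $k$ gives

$$e\sqrt{\frac kj}\Big(s_0+\sqrt{\frac jm}\Big)\le e\Big(\frac12\sqrt{\frac{a^2qk}m}+\sqrt{\frac km}\Big)\le\frac{3e}{40}<\frac1e .$$

We use the triangle inequality for the degrees up to $k$ and orthogonality for the higher ones:

$$\Big\|\sum_j\mu_jF_j\Big\|_2\le\Big(\sum_{j=q}^ke^{-j}+e^{-k}\Big)(1+\|F\|_1)\le3e^{-q}(1+\|F\|_1).$$

Averaging (14) over the $i$th column and integrating this bound in $v$ gives $ET_i\le6e^{-q}$, as required. •
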